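\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\W}{\mathscr{W}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{The Wasserstein cost of the Girsanov theorem, without quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of a theorem of Coste \cite{coste} on importance sampling in path space. Let $\widehat\mu_n$ be the empirical measure of $n$ Brownian paths in $\mathbb{R}^d$, reweighted so as to approximate the law $\QQ$ of a Brownian motion with bounded drift. The theorem places the limit points of $\sqrt{\log n}\,\W_p(\widehat\mu_n,\QQ)$ almost surely between $\sqrt{2\lambda_d}$ and $4\sqrt{2\lambda_d}$, where $\lambda_d$ is the principal Dirichlet eigenvalue of $-\frac12\Delta$ in the unit ball.

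Our upper bound rests on one application of It\^o's formula and one variance estimate. It uses no codebook, no Cameron--Martin space and no Gaussian isoperimetry. It also lowers the upper constant to $4\sqrt{\lambda_d}$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and statement of the results}

\subsection{Importance sampling}

Importance sampling approximates a target law by drawing points from another law and giving each point a mass proportional to the likelihood ratio. Chatterjee and Diaconis \cite{CD} determined how many points are needed to integrate one given function. Coste and Goldman \cite{CG} studied the Wasserstein distance from the whole weighted sample to the target, and found polynomial rates in finite dimension. On path space, the likelihood ratio comes from the Girsanov theorem. In this setting Coste \cite{coste} showed that the distance has order $(\log n)^{-1/2}$, with explicit constants. His upper bound is obtained by building a finite set of paths that approximates most of the Wiener measure, and by projecting the sample and the target onto it.

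\bigskip

\noindent\textbf{Contribution.} We show that this construction can be skipped. We spread the mass of each path over a small ball around it, proportionally to the Wiener measure. The sample and the target then have densities, which a variance estimate shows to be close as soon as a typical ball has mass much larger than $1/n$. To bound the mass of a typical ball from below, we observe that a certain It\^o drift is a perfect square. The weighted and unweighted cases are handled by the same argument, and the upper constant improves by a factor $\sqrt2$.

\subsection{Notations}

We fix $p\ge1$ and an integer $d\ge1$. The letter $C$ stands for a finite constant which may change from line to line. It may depend on $p$, $d$ and the supremum of the drift, but never on the sample size $n$ or the radius $r$.

\subsection{Brownian paths and Wasserstein distance}

Let $\mathscr{C}$ be the space of continuous paths $f:[0,1]\to\mathbb{R}^d$ started at $0$, with the norm $\|f\|=\max_t|f(t)|$, where $|\cdot|$ is Euclidean. Its closed balls are written $B(f,r)$. For probability measures $\nu,\nu'$ on $\mathscr{C}$, the distance $\W_p(\nu,\nu')$ is the infimum of $(\EE\|F-G\|^p)^{1/p}$ over all random pairs with $F\sim\nu$ and $G\sim\nu'$.

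Let $W,W_1,W_2,\dots$ be independent paths distributed according to the Wiener measure $\WW$, and put $\mu_n=\frac1n\sum_{i\le n}\delta_{W_i}$. We write $\lambda_d$ for the smallest Dirichlet eigenvalue of $-\frac12\Delta$ in the unit ball of $\mathbb{R}^d$.

\begin{theorem}\label{thm:brownian}
Almost surely,
\[
\sqrt{2\lambda_d}\le\liminf_{n\to\infty}\sqrt{\log n}\,\W_p(\mu_n,\WW)
\le\limsup_{n\to\infty}\sqrt{\log n}\,\W_p(\mu_n,\WW)\le4\sqrt{\lambda_d}.
\]
\end{theorem}

\subsection{Girsanov reweighting}

Take a bounded Borel drift $h:[0,1]\times\mathbb{R}^d\to\mathbb{R}^d$, and let $\QQ$ be the law of the weak solution of $dX_t=h(t,X_t)\,dt+dW(t)$ with $X_0=0$. By the Girsanov theorem, $\QQ(A)=\EE[Z\one_A(W)]$ for Borel sets $A\subset\mathscr{C}$, where
\begin{equation}\label{eq:Z}
Z=\exp\left(\int_0^1h(t,W(t))\cdot dW(t)-\frac12\int_0^1|h(t,W(t))|^2\,dt\right).
\end{equation}
Let $Z_i$ be the same functional of $W_i$, and set
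\[
S_n=\frac1n\sum_{i=1}^nZ_i,\qquad \widehat\mu_n=\frac1{nS_n}\sum_{i=1}^nZ_i\delta_{W_i}.
\]

\begin{theorem}\label{thm:girsanov}
Almost surely,
\[
\sqrt{2\lambda_d}\le\liminf_{n\to\infty}\sqrt{\log n}\,\W_p(\widehat\mu_n,\QQ)
\le\limsup_{n\to\infty}\sqrt{\log n}\,\W_p(\widehat\mu_n,\QQ)\le4\sqrt{\lambda_d}.
\]
The same inequalities hold with $(\EE\W_p^p(\widehat\mu_n,\QQ))^{1/p}$ in place of $\W_p(\widehat\mu_n,\QQ)$.
\end{theorem}

Theorem \ref{thm:brownian} is the case $h=0$. These statements contain Theorems 1.1 and 1.2 of \cite{coste}, where $h$ is also assumed Lipschitz and the upper constant is $4\sqrt{2\lambda_d}$. For $d=1$, the interval $[\pi/2,2\pi]$ becomes $[\pi/2,\sqrt2\,\pi]$.

\section{Discussion}

\subsection{Comparison with the quantization proof}

The upper bound of \cite{coste} has two stages. The first builds a codebook from the Cameron--Martin formula, the Gaussian isoperimetric theorem and a random covering. We replace this whole stage by Lemma \ref{lem:balls}. The second estimates three random or deterministic transport costs, first without weights and then with them, and obtains almost sure bounds from high moments of random vectors. Here two of the three costs are at most $r$ by construction. The third is controlled by a single sum of centered terms, which already includes the weights and their normalization.

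The tools we take for granted are textbook ones, chiefly It\^o's formula, It\^o's representation theorem and Doob's maximal inequality. The classical small-ball estimate is reproved in Appendix \ref{app}.

\subsection{Limitations}

Our two constants still differ by a factor $2\sqrt2$. We do not prove the conjecture of \cite{coste} that $\sqrt{\log n}\,\W_p(\mu_n,\WW)$ converges. The simplification concerns the upper bound. The lower bound was already short, and we follow \cite{coste} for it, as well as for the moments of $Z$. The idea behind that lower bound is due to Dereich and Lifshits \cite{DL}.

\subsection{Related work}

Without weights, the rate $(\log n)^{-1/2}$ appears in Boissard and Le Gouic \cite{BLG}, whose proof uses covering numbers and isoperimetry. He and Yuan \cite{HY} extend the rate to general It\^o processes through a codebook built on adaptive dyadic partitions of time. Their argument does not give constants in terms of $\lambda_d$.

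Balls with a random center were studied by Dereich and Lifshits \cite[Theorem 6.1 and Remark 6.2]{DL}. They show that $-r^2\log\WW(B(W,r))$ converges almost surely, as $r\to0$, to a constant $\kappa\in[2\lambda_d,8\lambda_d]$. Their upper bound also comes from isoperimetry. Lemma \ref{lem:balls} and \eqref{eq:beta} improve it to $\kappa\le4\lambda_d$.

The first inequality in \eqref{eq:twoset}, which drives that lemma, is not new. It is a case of Borell's reverse hypercontractivity \cite{borell}, in the two-set form used by Mossel et al.\ \cite{MORSS}. Applying it to a sublevel set is an idea found in \cite{MORSS} and in Sherman \cite[Lemma 4.2]{sherman}. We prove the case we need by the martingale method that Neveu \cite{neveu} devised for Nelson's inequality; see Hariya \cite{hariya} for another stochastic treatment of the reverse inequality.

Smoothing an empirical measure instead of partitioning the space is a familiar approach in finite dimension, see for instance Divol \cite{divol}. Truncating a likelihood ratio before taking a variance is standard in importance sampling \cite{CD} and in soft covering lemmas \cite{cuff}. What we add is the combination of these ideas on path space, with the correlated pair $W$ and $(W-W_1)/\sqrt2$. We do not know of an earlier use of reverse hypercontractivity for this problem.

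\section{The Wiener mass of a typical ball}

For $r>0$, let $m_r(f)=\WW(B(f,r))$, which is positive because $\WW$ has full support. Let $\beta_r=\EE[m_r(W)]$ be the mean mass of a ball with a Brownian center. The process $V=(W-W_1)/\sqrt2$ is a standard Brownian motion, so the small-ball estimate \eqref{eq:smallball} gives
\begin{equation}\label{eq:beta}
\beta_r=\PP(\|W-W_1\|\le r)=\PP(\|V\|\le r/\sqrt2)=e^{-(2\lambda_d+o(1))/r^2}\qquad(r\to0).
\end{equation}
The next lemma says that $m_r(W)$ is rarely much smaller than the square of its mean.

\begin{lemma}\label{lem:balls}
For every $\theta>2$ there is $\eta>0$ such that, for all $r>0$,
\[
\PP\big(m_r(W)\le\beta_r^\theta\big)\le\beta_r^\eta.
\]
\end{lemma}

\begin{proof}
Let $A=\{f:m_r(f)\le\beta_r^\theta\}$. It\^o's representation theorem, applied once to $W$ and once to $V$, provides two martingales with values in $[0,1]$,
\[
M_t=\WW(A)+\int_0^tu_s\cdot dW(s),\qquad L_t=\beta_r+\int_0^tv_s\cdot dV(s),
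\]
such that $M_1=\one_A(W)$ and $L_1=\one_{\{\|V\|\le r/\sqrt2\}}=\one_{\{\|W-W_1\|\le r\}}$. Both $W$ and $V$ are Brownian motions in the filtration of $(W,W_1)$. Hence $M$ and $L$ are martingales in this filtration, and $d\langle M,L\rangle_t=u_t\cdot v_t\,dt/\sqrt2$.

Choose $b\in(2,\theta)$ and put $a=2+2/(b-2)$, so that $2(a-1)(b-1)=ab$. The function $|x|^a|y|^b$ is of class $C^2$. By It\^o's formula, the drift of $M^aL^b$ is $\frac12M^{a-2}L^{b-2}$ times
\[
a(a-1)L^2|u|^2+\sqrt2\,ab\,ML\,u\cdot v+b(b-1)M^2|v|^2
=\Big|\sqrt{a(a-1)}\,Lu+\sqrt{b(b-1)}\,Mv\Big|^2.
\]
The bounded process $M^aL^b$ is therefore a submartingale. Comparing times $0$ and $1$, we get
\begin{equation}\label{eq:twoset}
\WW(A)^a\beta_r^b\le\PP\big(W\in A,\ \|W-W_1\|\le r\big)=\EE[\one_A(W)m_r(W)]\le\WW(A)\beta_r^\theta.
\end{equation}
This gives the claim with $\eta=(\theta-b)/(a-1)$.
\end{proof}

\section{Proof of the main theorem}

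\subsection{Preliminaries}

Let $K=\sup|h|$. For $q\in\{2,-1\}$, the variable $Z^q$ is $\exp(\int_0^1|h(t,W(t))|^2dt)$ times the weight \eqref{eq:Z} of the drift $qh$, and that weight has mean one. Thus
\begin{equation}\label{eq:moments}
\EE Z=1,\qquad\EE[Z^2]\le e^{K^2},\qquad\EE[Z^{-1}]\le e^{K^2}.
\end{equation}
We will use nothing else about $h$. Both bounds involve the radii $r_n=c/\sqrt{\log n}$ for some $c>0$. By \eqref{eq:beta},
\begin{equation}\label{eq:betan}
\beta_{r_n}=n^{-2\lambda_d/c^2+o(1)}.
\end{equation}
The letter $N$ always denotes a power of $2$. Each $n$ lies in one block $N/2<n\le N$, and then $r_N/r_n\to1$ as $n\to\infty$.

\subsection{Proof of the lower bound}

Let $c<\sqrt{2\lambda_d}$ and $E_N=\bigcup_{i\le N}B(W_i,r_N)$. We have $\EE[\WW(E_N)]\le N\beta_{r_N}$, which is summable over the powers of $2$ by \eqref{eq:betan}. So almost surely $\WW(E_N)\to0$, and then $\QQ(E_N)\to0$ by absolute continuity. For $n\le N$, a path outside $E_N$ is farther than $r_N$ from every atom of $\widehat\mu_n$, so
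\[
\W_p^p(\widehat\mu_n,\QQ)\ge r_N^p\,(1-\QQ(E_N)).
\]
Hence $\liminf\sqrt{\log n}\,\W_p(\widehat\mu_n,\QQ)\ge c$ almost surely. Let $c\uparrow\sqrt{2\lambda_d}$ along a sequence. Fatou's lemma then gives the lower bound in expectation.

\subsection{Proof of the upper bound}

Let $c>2\sqrt{\lambda_d}$. Fix $\theta$ with $2<\theta<c^2/(2\lambda_d)$, and take $\eta$ from Lemma \ref{lem:balls}. We first work with an arbitrary radius $r\in(0,1]$.

\subsubsection{Smoothing}

The Wiener measure conditioned on $B(f,r)$ has density
\[
k(f,g)=\frac{\one_{\{\|f-g\|\le r\}}}{m_r(f)}
\]
with respect to $\WW(dg)$. For a probability measure $\nu$, let $\nu^r$ be the probability measure with density $\int k(f,\cdot)\,\nu(df)$. The coupling $\nu(df)\,k(f,g)\,\WW(dg)$ shows that $\W_p(\nu,\nu^r)\le r$.

The density of $\QQ^r$ is $\rho(g)=\EE[Zk(W,g)]$, which is finite for $\WW$-almost every $g$. The density of $\widehat\mu_n^r-\QQ^r$ is therefore
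\[
\frac1{nS_n}\sum_{i=1}^n\xi_i(g),\qquad\text{where}\quad\xi_i(g)=Z_i\big(k(W_i,g)-\rho(g)\big).
\]
For almost every $g$, the variables $\xi_i(g)$ are i.i.d.\ and centered. Set
\[
T_n(r)=\int\|g\|^p\,\Big|\sum_{i=1}^n\xi_i(g)\Big|\,\WW(dg).
\]
Any two probability measures satisfy $\W_p^p(\nu,\nu')\le2^p\int\|g\|^p\,|\nu-\nu'|(dg)$. To see this standard fact, leave their common mass in place, couple the rest arbitrarily, and use $\|f-g\|^p\le2^p(\|f\|^p+\|g\|^p)$. Applying it to $\widehat\mu_n^r$ and $\QQ^r$, and using the triangle inequality, we obtain
\begin{equation}\label{eq:main}
\W_p(\widehat\mu_n,\QQ)\le2r+2\left(\frac{T_n(r)}{nS_n}\right)^{1/p}.
\end{equation}

\subsubsection{The variance estimate}

Let $A=\{m_r\le\beta_r^\theta\}$, so that $\WW(A)\le\beta_r^\eta$. Write $k=k'+k''$ with $k''(f,g)=\one_A(f)k(f,g)$. By linearity, this splits $\rho=\rho'+\rho''$ and $\xi_i=\xi_i'+\xi_i''$, and both parts of $\xi_i$ are centered.

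The functions $k'$ and $\rho'$ take values in $[0,\beta_r^{-\theta}]$, so $(k'-\rho')^2\le\beta_r^{-\theta}(k'+\rho')$. Each of them has integral at most one in $g$. By independence,
\[
\EE\int\Big|\sum_{i=1}^n\xi_i'\Big|^2d\WW=n\,\EE\int|\xi_1'|^2\,d\WW\le2n\beta_r^{-\theta}\,\EE[Z^2].
\]
Since $\EE\|W\|^{2p}<\infty$, the Cauchy--Schwarz inequality bounds the contribution of the $\xi_i'$ to $\EE T_n(r)$ by $C(n\beta_r^{-\theta})^{1/2}$.

For the other part, note that $\EE|\xi_i''(g)|\le2\rho''(g)$, and that $\|g\|\le\|f\|+1$ whenever $k(f,g)\ne0$. The contribution of the $\xi_i''$ is thus at most
\[
2n\int\|g\|^p\rho''(g)\,\WW(dg)\le2n\,\EE\big[Z\,(\|W\|+1)^p\,\one_A(W)\big]\le Cn\,\WW(A)^{1/4},
\]
by H\"older's inequality with exponents $2,4,4$. Altogether,
\[
\frac{\EE T_n(r)}{n}\le C\Big((n\beta_r^\theta)^{-1/2}+\beta_r^{\eta/4}\Big).
\]
Now take $r=r_n$. By \eqref{eq:betan} and $2\lambda_d\theta/c^2<1$, both terms decay polynomially in $n$. So there is $\delta>0$ such that, for all large $n$,
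\begin{equation}\label{eq:ET}
\EE T_n(r_n)\le n^{1-2\delta}.
\end{equation}

\subsection{Conclusion}

For fixed $r$, the sequence $(T_n(r))_n$ is a nonnegative submartingale, since it is an integral of absolute values of centered random walks. Doob's inequality and \eqref{eq:ET} give, for large $N$,
\[
\PP\Big(\max_{n\le N}T_n(r_N)\ge N^{1-\delta}\Big)\le N^{-\delta},
\]
which is summable over the powers of $2$. By the Borel--Cantelli lemma and \eqref{eq:main}, almost surely, for all large $N$ and all $N/2<n\le N$,
\[
\W_p(\widehat\mu_n,\QQ)\le2r_N+2\big(2N^{-\delta}/S_n\big)^{1/p}.
\]
The law of large numbers gives $S_n\to1$, so $\limsup\sqrt{\log n}\,\W_p(\widehat\mu_n,\QQ)\le2c$ almost surely.

For the expectation, use $\W_p\le\W_{2p}$, and apply \eqref{eq:main} and \eqref{eq:ET} with $2p$ in place of $p$, including in the definition of $T_n$. The Minkowski and Cauchy--Schwarz inequalities give
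\[
\big(\EE\W_p^p(\widehat\mu_n,\QQ)\big)^{1/p}\le2r_n+2\left(\frac{\EE T_n(r_n)}{n}\,\EE[S_n^{-1}]\right)^{1/(2p)}=2r_n+O(n^{-\delta/p}),
\]
because $\EE[S_n^{-1}]\le\EE[Z^{-1}]\le e^{K^2}$ by convexity and \eqref{eq:moments}. Letting $c\downarrow2\sqrt{\lambda_d}$ along a sequence proves both upper bounds of Theorem \ref{thm:girsanov}.\qed

\appendix

\section{Small-ball probabilities}\label{app}

For completeness, we recall a standard proof of the classical estimate (see \cite{CT})
\begin{equation}\label{eq:smallball}
\lim_{r\to0}r^2\log\PP(\|W\|\le r)=-\lambda_d.
\end{equation}
Let $\varphi$ be an eigenfunction for $\lambda_d$, positive in the open unit ball and zero on the sphere. For $s>0$, the process $e^{\lambda_dt/s^2}\varphi(W(t)/s)$, stopped when $|W|$ reaches $s$, is a bounded martingale on $[0,1]$. Hence
\[
\EE\big[\varphi(W(1)/s)\one_{\{\|W\|<s\}}\big]=\varphi(0)e^{-\lambda_d/s^2}.
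\]
Taking first $s=r$, and then $s=r/\alpha$ with $0<\alpha<1$, we get
\[
\frac{\varphi(0)}{\max\varphi}\,e^{-\lambda_d/r^2}\le\PP(\|W\|\le r)\le\frac{\varphi(0)}{\min_{|x|\le\alpha}\varphi(x)}\,e^{-\alpha^2\lambda_d/r^2}.
\]
Letting $r\to0$ and then $\alpha\to1$ gives \eqref{eq:smallball}.

\end{document}
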